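# An Interacting Field Theory for Random Neural Networks at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been conjectured that random neural networks fall into universality classes labelled by the relevant operators of an effective field theory. We prove such a classification for locally connected networks in one spatial dimension at the order-to-chaos transition. With $N$ channels, order $N$ sites and order $N^2$ layers, the squared distances between the representations of finitely many inputs converge to a non-Gaussian field. This field solves a matrix-valued stochastic heat equation with multiplicative white noise and one interaction, $D^{1+\gamma}$. The limit does not depend on the data. The exponent is fixed by the regularity of the activation: it is $1$ for $\tanh$, it is $1/2$ for hard $\tanh$, and every value in between occurs. For two inputs the limit is the Kardar–Parisi–Zhang (KPZ) equation with a wall. The logarithm of the response to an infinitesimal change of input converges to the KPZ equation itself, whose long-time fluctuations are Tracy–Widom.

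## 1 Introduction

A deep random network either forgets the difference between two inputs or amplifies it. The two behaviors are separated by a critical line, the edge of chaos, near which very deep networks train best (Poole et al., 2016; Schoenholz et al., 2017a). Schoenholz et al. (2017b) proposed to study random networks through their continuum field theories. They wrote the law of the pre-activations as a lattice model and derived Gaussian theories for one input, away from criticality. They left open the treatment of several inputs and of architectures with spatial structure. They also conjectured that networks can be sorted into universality classes by their relevant operators.

Much has since been learned about fully connected networks. Roberts et al. (2022), Hanin (2022) and Grosvenor and Jefferson (2022) developed perturbation theory in the ratio of depth to width; Hanin and Nica (2020) proved that gradients of rectified linear networks are log-normal; Li et al. (2022) and Li and Nica (2024) obtained stochastic differential equations for correlations; and Caesar (2026) computed the shift of the edge of chaos at order $1/N$. None of these limits has a spatial dimension. For networks that have one, Xiao et al. (2018) gave the infinite-width theory, Aitchison (2020) computed finite-width kernel covariances, and Tamai et al. (2023) studied the transition numerically. To our knowledge no interacting continuum limit has been proved for such networks.

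Physics offers a candidate. Pikovsky and Kurths (1994) argued that perturbations of an extended chaotic system grow like the exponential of a KPZ interface. Adding saturation gives the multiplicative noise equation of Grinstein et al. (1996). It has been proposed, on phenomenological and numerical grounds, for synchronization transitions (Ahlers and Pikovsky, 2002; Muñoz and Pastor-Satorras, 2003).

In this paper we derive that equation, and its extension to any finite dataset, from a neural network with a fixed nonlinear activation. We identify every operator that survives and compute the couplings. The networks are locally connected, meaning convolutional without weight sharing, and the limit is a joint one in width and depth. All proofs are in the appendix.

## 2 Background

Let $\xi$ be space-time white noise. The stochastic heat equation is the Itô equation
$$
\partial_t\mathcal Z=\tfrac\nu2\partial_x^2\mathcal Z+a\mathcal Z+\sigma\mathcal Z\xi, \tag{1}
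$$
and $\log\mathcal Z$ is by definition the solution of the KPZ equation. An extra term $-g\mathcal Z^{1+\gamma}$ acts on $\log\mathcal Z$ as an exponential wall.

A simple example shows how eq. (1) can arise. Take a linear or rectified linear network without biases, with $N$ channels at each site and independent local weights. In one layer, the variance at each site is multiplied by an independent factor of variance $O(1/N)$ and then averaged over neighboring sites. This is a directed polymer in weak disorder. Such polymers converge to eq. (1) on $N$ sites and $N^2$ steps (Alberts et al., 2014).

The example depends on the homogeneity of the activation. For an activation such as $\tanh$, the critical field is the distance between two inputs, and it satisfies no closed recursion. Its growth rate depends on the norms of the two signals. These have fluctuations of size $N^{-1/2}$ that are correlated between layers, of the kind computed by Schoenholz et al. (2017b). We call such fields *massive*, since they relax in a bounded number of layers. To follow the network for $N^2$ layers, we must integrate them out through fourth order in $N^{-1/2}$.

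## 3 The Continuum Limit

Let $Z$ be a standard Gaussian variable, with density $\varphi$. For an activation $\phi$ put
$$
V(v)=\mathbb E\,\phi(\sqrt vZ)^2,\qquad J(v)=\mathbb E\,\phi'(\sqrt vZ)^2 .
$$
The mean-field edge of chaos is defined by $q^*=\sigma_w^2V(q^*)+\sigma_b^2$ and $\sigma_w^2J(q^*)=1$. Fix a point on it, and rescale the argument and value of $\phi$ so that $q^*=\sigma_w^2=1$ there. We make two assumptions.

**(A1)** The function $\phi$ is Lipschitz, $J(1)=1$, $V(1)<1$, and $\theta=V'(1)$ satisfies $|\theta|<1$.

**(A2)** For some $\gamma\in(0,1]$, the measures
$$
\mu_s(dz)=|s|^{-2\gamma}\big(\phi'(z+s)-\phi'(z)\big)^2dz,\qquad s\ne0,
$$
give uniformly bounded mass to all unit intervals and converge vaguely, as $s\to0$, to a measure $\mu\ne0$.

The first says that the bias variance is positive and that the norm has a stable fixed point. The second defines the regularity exponent $\gamma$.

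The sites form a ring $\mathbb Z_n$ with $n=\lfloor\Lambda N\rfloor$. The connectivity is a symmetric, finitely supported probability $p$ on $\mathbb Z$, with $p(0),p(1)>0$ and variance $\nu$. For inputs $i=1,\dots,M$, the pre-activations $z_i^l(x)\in\mathbb R^N$ obey
$$
z_i^{l+1}(x)=\sum_y\sqrt{p(y)}\,W^{l+1}(x,y)\,\phi\big(z_i^l(x+y)\big)+b^{l+1}(x)+\zeta_i^{l+1}(x). \tag{2}
$$
The entries of the matrices $W$ and the vectors $b$ and $\zeta$ are independent centered Gaussians. Their variances are $\sigma_w^2/N$, $\sigma_b^2$ and $\frac h2N^{-2-2/\gamma}$ respectively. The injected noise $\zeta_i$ differs between inputs and acts as an external field. The ordinary network is the case $h=0$. We take
$$
\sigma_w^2=\chi=1+\frac{c_1}N+\frac{c_2+a}{N^2},\qquad \sigma_b^2=1-\chi V(1). \tag{3}
$$

The first layer is a Gaussian locally connected affine map of the inputs. Its neurons are independent, and the data enter only through their $M\times M$ covariance $\Sigma^0(x)$. We assume that input patches are normalized and uniformly non-parallel:
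$$
\Sigma^0_{ii}(x)=1,\qquad |\Sigma^0_{ij}(x)|\le c_0<1\quad(i\ne j), \tag{4}
$$
with $c_0$ independent of $x$ and $N$. No smoothness in $x$ is required.

Place layer $l$ at time $l/N^2$, and site $x$ at the point $\Lambda x/n$ of $\mathbb T=\mathbb R/\Lambda\mathbb Z$. Let $D^N_{ij}$ be the linear interpolation of
$$
N^{2/\gamma}\cdot\frac1N\big|z_i^l(x)-z_j^l(x)\big|^2 .
$$
Then $D^N=(D^N_{ij})_{i<j}$ takes values in the cone $\mathcal K$ of squared distances between $M$ Euclidean points. We set $D_{ji}=D_{ij}$ and $D_{ii}=0$.

The couplings of the limit are
$$
g=\frac{\mathbb E|Z|^{2\gamma}}{2\gamma+2}\int\varphi\,d\mu,\qquad
\kappa=\mathbb E\,\phi'(Z)^4,\qquad
\omega=\operatorname{Var}\big(\phi'(Z)^2+\lambda\phi(Z)^2\big),\qquad
\lambda=\frac{J'(1)}{1-\theta}. \tag{5}
$$
Its noise covariance, indexed by pairs of inputs, is
$$
\Gamma_{ij,i'j'}(D)=\omega D_{ij}D_{i'j'}+\frac\kappa2\big(D_{ij'}+D_{ji'}-D_{ii'}-D_{jj'}\big)^2. \tag{6}
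$$

**Main Result.** *Assume (A1), (A2) and (4). There are constants $c_1,c_2$, depending only on $\phi$ and $p$, with the following property. For all $a\in\mathbb R$, $h\ge0$, $\Lambda>0$ and $M\ge2$, the field $D^N$ converges in law, uniformly on compact subsets of $(0,\infty)\times\mathbb T$, to a continuous $\mathcal K$-valued solution of*
$$
\partial_tD_{ij}=\frac\nu2\partial_x^2D_{ij}+aD_{ij}-gD_{ij}^{1+\gamma}+h+\big(\Gamma(D)^{1/2}\xi\big)_{ij}. \tag{7}
$$
*Here $\xi$ is a vector of independent space-time white noises. Almost surely,*
$$
(\gamma gt)^{1/\gamma}D_{ij}(t,x)\to1\quad\text{as }t\downarrow0,\text{ uniformly in }x. \tag{8}
$$
*For $h>0$, eqs. (7) and (8) have exactly one such solution in law. For $h=0$, the law of the limit is the limit of these laws as $h\downarrow0$. In particular, the limit never depends on the data.*

Equation (7) is meant in the mild Itô sense, started from any positive time. The constants $c_1,c_2$ are mass counterterms, produced by a finite triangular computation in appendix 7.1. A divergent and a finite counterterm also appear in the Wong–Zakai theorem of Hairer and Pardoux (2015).

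The massive fields leave one other trace, the constant $\lambda$. The factor $1/(1-\theta)$ is the zero-frequency response of the norm, which is $1/\Delta_w$ in the linear theory of Schoenholz et al. (2017b). Their Gaussian fluctuations thus change the strength of the noise at the critical point.

## 4 Smooth and Kinked Stochastic Neural Networks

Suppose $\phi$ is Lipschitz, odd, nonlinear, nondecreasing, and concave on $[0,\infty)$. Then (A1) holds at every $q^*>0$. Indeed, the strict Gaussian Poincaré inequality gives $V(1)<1$, and concavity gives $0\le\theta=\mathbb E[Z\phi(Z)\phi'(Z)]\le V(1)$. The following activations are of this kind and satisfy (A2).

| Activation, before rescaling | $\mu$ | Interaction |
|---|---|---|
| $\tanh$, $\operatorname{erf}$ | $\phi''(z)^2dz$ | $D^2$ |
| hard $\tanh$ | squared jumps of $\phi'$ at the kinks | $D^{3/2}$ |
| $\int_0^z(1-\lvert y\rvert)_+^{\gamma-1/2}dy$, with $\frac12<\gamma<1$ | atoms at the two saturation points | $D^{1+\gamma}$ |

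Condition (8) matches the infinite-width decay of distances, which is $1/l$ for smooth activations and $1/l^2$ in the presence of a kink (compare Hayou et al., 2019). The Main Result describes what replaces this decay after order $N^2$ layers.

Each component of eq. (7) is itself a solution of
$$
\partial_tD=\tfrac\nu2\partial_x^2D+aD-gD^{1+\gamma}+h+\sigma D\xi,\qquad\sigma^2=\omega+2\kappa. \tag{9}
$$
Changing the units of $t$, $x$ and $D$ sets $\nu=\sigma=g=1$. Apart from the tunable parameters $a,h,\Lambda$, only $\gamma$ remains. The shape of the filter and all other features of the activation are irrelevant. Different values of $\gamma$ give different limits, by eq. (8).

With three or more inputs, exactly one more number survives, the ratio $\omega/\kappa$. When $a=g=h=\omega=0$, eq. (7), written for the Gram matrix, is the matrix stochastic heat equation introduced by Krajenbrink and Le Doussal (2024).

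## 5 The Linearized Stochastic Neural Network

Now take $h=0$ and perturb one normalized input. Choose a direction that is orthogonal to the input on each patch and has constant patch norm. The first layer is then $z^0+s\dot z^0$, where, after scaling $s$, all entries of $z^0$ and $\dot z^0$ are independent standard Gaussians. Let $\mathcal Z^N$ interpolate $N^{-1}|\partial_sz^l(x)|^2$ at $s=0$.

**Corollary 1.** *Under (A1), (A2) and (3), $\mathcal Z^N$ converges in law, locally uniformly, to the solution of eq. (1) on $\mathbb T$ with $\mathcal Z(0,\cdot)=1$ and $\sigma^2=\omega+2\kappa$. Letting $N\to\infty$, then $\Lambda\to\infty$, then $t\to\infty$, the variable*
$$
\frac{\log\mathcal Z^N(t,0)-\big(a-\frac{\sigma^4}{24\nu}\big)t}{\frac12(\sigma^4t/\nu)^{1/3}}
$$
*converges to the GOE Tracy–Widom law.*

In the limiting theory on the line, the mean response is therefore critical at $a=0$, and the typical response at $a=\sigma^4/(24\nu)$. Its logarithm fluctuates as the cube root of the depth. In the fully connected networks of Hanin and Nica (2020), the corresponding fluctuations are Gaussian and grow as the square root.

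## 6 Discussion

For locally connected networks in one dimension, the conjectured classification by relevant operators holds. The operators are a mass, a Laplacian, an external field, one power-law interaction and two noise vertices.

Several cases lie outside the theorem. Linear and rectified linear activations have $\theta=1$ at the edge of chaos, so their norm is critical too. We do not treat two spatial dimensions, or infinite depth at fixed width. We also use the independence of the weights at different sites. Tamai et al. (2023) report directed percolation exponents for convolutional networks. The field theory of directed percolation has noise proportional to $\sqrt D$, while the noise in eq. (9) is proportional to $D$. Whether weight sharing accounts for this difference remains open.

## 7 Appendix

### 7.1 Theoretical Results on the Lattice Model

We first integrate out the massive fields. Throughout, $N$ is large and $l\le TN^2$ for a fixed $T$. Constants $c$ may depend on $T$, on the fixed parameters and on the order of a moment. Put
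$$
\eta=N^{-1/2}\log N .
$$
An event is *negligible* if its probability decays faster than every power of $N$. We write $P$ for convolution with $p$. It is useful to let input $i$ have its own injected variance $\varsigma_i=h_iN^{-2-2/\gamma}$, so that eq. (2) is the case $h_i=h/2$.

Let $\mathbb E_l$ denote expectation given the layers before $l$. Under it the neurons of layer $l$ are independent centered Gaussian vectors, indexed by the inputs, with covariance $\Sigma^l(x)$. The sequence $\Sigma^l$ is a Markov chain. For a pair of inputs, say $1$ and $2$, put
$$
u=\tfrac12(\Sigma_{11}+\Sigma_{22})-1,\qquad m=\Sigma_{11}-\Sigma_{22},\qquad\rho=\Sigma_{11}+\Sigma_{22}-2\Sigma_{12}.
$$
Caesar (2026) uses equivalent variables for fully connected networks. With $\Phi=\phi^2-V(1)$, define for one neuron
$$
U=\tfrac12\big(\Phi(z_1)+\Phi(z_2)\big),\qquad A=\Phi(z_1)-\Phi(z_2),\qquad R=\big(\phi(z_1)-\phi(z_2)\big)^2 .
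$$
A bar denotes the average over the $N$ channels of a site, and $\mathring U=\bar U-\mathbb E_lU$, and so on. With $\varsigma=\varsigma_1+\varsigma_2$, eq. (2) gives exactly
$$
u^{l+1}=\chi P\bar U+\varsigma/2,\qquad m^{l+1}=\chi P\bar A+\varsigma_1-\varsigma_2,\qquad\rho^{l+1}=\chi P\bar R+\varsigma. \tag{10}
$$
Call a layer *regular* if $|u|\le\eta$ and $|m|\le\eta\sqrt\rho$ at every site. Since $\phi$ is Lipschitz, the sub-exponential norms of $U$, $A$ and $R$ are then $O(1)$, $O(\sqrt\rho)$ and $O(\rho)$.

**Result 1.** *Let $f_k(u)=\mathbb E\,\Phi(\sqrt{1+u}\,Z)^k$. At a site of a regular layer with $\rho\le1$, and for each fixed $k$:*

1. *$\mathbb EU=f_1(u)+O(\eta^2\rho)$ and $\mathbb EA=mf_1'(u)+O(\eta^3\rho^{3/2})$, where $f_1(0)=0$ and $f_1'(0)=\theta$.*
2. *$\mathbb EU^k=f_k(u)+O(\rho)$ and $\mathbb EU^kA=mf'_{k+1}(u)/(k+1)+O(\rho^{3/2})$.*
3. *Each of $\mathbb EU^kR$ and $\mathbb EU^kA^2$ has the form $\rho I(1+u)+\frac12m^2I'(1+u)+O(\rho^{1+\gamma})$ for a smooth function $I$.*
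4. *$\mathbb ER=\rho J(1+u)+\frac12m^2J'(1+u)-(g+o(1))\rho^{1+\gamma}$, uniformly as $\rho\to0$ and $N\to\infty$.*

*Proof.* Write $\Phi_i=\Phi(z_i)$. The moments $\mathbb E\Phi_i^k$ equal $f_k(u\pm m/2)$. The $f_k$ are smooth, because derivatives can be put on the Gaussian density. Taylor's formula gives item 1. The polynomial $U^k-\frac12(\Phi_1^k+\Phi_2^k)$ is divisible by $A^2$, and $U^kA-(\Phi_1^{k+1}-\Phi_2^{k+1})/(k+1)$ is divisible by $A^3$. This gives item 2.

For the remaining items assume $\rho>0$, and write $\phi_i=\phi(z_i)$. Both $U^kR$ and $U^kA^2$ have the form $(\phi_1-\phi_2)^2\Theta(\phi_1,\phi_2)$ with $\Theta$ a symmetric polynomial. Let $Q'(y)=\Theta(y,y)$. The divided difference of $Q$ is symmetric and agrees with $\Theta$ on the diagonal, so the two differ by a multiple of $(\phi_1-\phi_2)^2$. Up to $O(\rho^2)$, we must therefore compute the mean of $(\phi_1-\phi_2)(F(z_1)-F(z_2))$, where $F=Q\circ\phi$.

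Put $d=z_1-z_2$ and $y_t=\frac12(z_1+z_2)+td$. With integrals over $[-\frac12,\frac12]$, this product equals
$$
d^2\!\int(\phi'F')(y_t)\,dt-\frac{d^2}2\iint\big(\phi'(y_t)-\phi'(y_{t'})\big)\big(F'(y_t)-F'(y_{t'})\big)\,dt\,dt'. \tag{11}
$$
The variance of $y_t$ is $v_t=1+u+tm+(t^2-\frac14)\rho$, and its covariance with $d$ is $m/2+t\rho$. Let $I(v)=\mathbb E(\phi'F')(\sqrt vZ)$. Regressing $d$ on $y_t$ gives
$$
\mathbb E\big[d^2(\phi'F')(y_t)\big]=\rho I(v_t)+2(m/2+t\rho)^2I'(v_t).
$$
Expand about $1+u$ and integrate in $t$. Odd terms vanish and $m^2\le\rho$. So the first term of eq. (11) has mean $\rho I(1+u)+\frac12m^2I'(1+u)+O(\rho^2)$.

The integrand of the second term is bounded by a polynomial in $|y_t|,|y_{t'}|$ times $(\phi'(y_t)-\phi'(y_{t'}))^2+d^2$. Condition on $d=\sqrt\rho\,Z$. Then $y_t-y_{t'}=(t-t')d$ is fixed. The variable $y_{t'}$ is Gaussian, with mean $O((\eta+\sqrt\rho)|Z|)$ and variance
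$$
1+u-\rho/4-m^2/(4\rho)\in[\tfrac12,2].
$$
By (A2), the second term has mean $O(\rho^{1+\gamma})$. This proves item 3.

For item 4 we have $F=\phi$, and the conditional density of $y_{t'}$ tends uniformly to $\varphi$, with Gaussian tails. By (A2) and dominated convergence, the mean of the subtracted term, divided by $\rho^{1+\gamma}$, tends to
$$
\frac12\,\mathbb E|Z|^{2+2\gamma}\iint|t-t'|^{2\gamma}\,dt\,dt'\int\varphi\,d\mu=g. \qquad\square
$$

**Result 2.** *There is $\rho_0\in(0,1]$ such that the following holds. If layer $l$ is regular and $\max\rho^l\le\rho_0$, then, outside a negligible event, layer $l+1$ is regular and $|\mathring R|\le\eta\rho^l$ at every site.*

*Proof.* Choose $\epsilon>0$ with $|\theta|+2\epsilon<\sqrt{1-\epsilon}$. By Bernstein's inequality, outside a negligible event,
$$
|\mathring U|\le\epsilon\eta,\qquad|\mathring A|\le\epsilon\eta\sqrt\rho,\qquad|\mathring R|\le\eta\rho
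$$
at all sites. If $\rho_0$ is small, Result 1 then gives
$$
|\bar U|\le(|\theta|+2\epsilon)\eta,\qquad|\bar A|\le(|\theta|+2\epsilon)\eta\sqrt\rho,\qquad\bar R\ge(1-\epsilon)\rho .
$$
Hence $|u^{l+1}|\le\eta$. Moreover $P\sqrt\rho\le\sqrt{P\rho}$, and $\rho^{l+1}\ge\chi(1-\epsilon)P\rho^l+\varsigma$. Therefore
$$
|m^{l+1}|\le\Big(\sqrt\chi\,\frac{|\theta|+2\epsilon}{\sqrt{1-\epsilon}}\,\eta+\sqrt\varsigma\Big)\sqrt{\rho^{l+1}}\le\eta\sqrt{\rho^{l+1}}. \qquad\square
$$

Next we remove the massive fields by a small change of variables. This is a form of the perturbed test function method of Papanicolaou et al. (1977), organized by power counting. Call a number $r\in(0,\rho_0]$ *admissible* if $\varsigma=0$ or $r\ge N^{-2/\gamma}$. In the next statement $o(1)$ is bounded, and tends to zero as $r\to0$ and $N\to\infty$.

**Result 3.** *One can choose $c_1,c_2$, depending only on $\phi$ and $p$, so that the following objects exist:*

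- *even, exponentially decaying kernels $\pi_1,\pi_2$ on $\mathbb Z$, with sums $0$ and $a$;*
- *an exponentially decaying kernel $K_*$ on $\mathbb Z^2$, with sum $\lambda$;*
- *a field $C^l$, polynomial in $u^l,m^l,\rho^l$.*

*Whenever layer $l$ is regular and $\max\rho^l\le r$, with $r$ admissible, they satisfy $|C^l|\le c\eta r$ and*
$$
\rho^{l+1}+C^{l+1}-C^l=P\rho^l+N^{-1}\pi_1*\rho^l+B^l+\mathcal M^l, \tag{12}
$$
$$
B^l=N^{-2}\pi_2*\rho^l-gP(\rho^l)^{1+\gamma}+\varsigma+o(1)\,r\,(r^\gamma+N^{-2}), \tag{13}
$$
*where $\mathbb E_l\mathcal M^l=0$. For deterministic $G$ and $q\ge2$, the sum $\sum_xG(x)\mathcal M^l(x)$ has conditional $L^q$ norm at most $cN^{-1/2}r\|G\|_2$. Up to $o(1)N^{-1/2}r\|G\|_2$ in that norm, it equals*
$$
\sum_xG(x)\Big[P\mathring R(x)+\sum_{y,y'}K_*(y,y')\,\mathring U(x+y)\,\rho^l(x+y')\Big]. \tag{14}
$$

*Proof.* **Operators.** An *operator* is an expression
$$
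N^{-j}\sum_{\mathbf y}K(\mathbf y)\prod_i\psi_i(x+y_i),\qquad\psi_i\in\{u,m,\rho\},
$$
that contains either one $\rho$ and no $m$, or two $m$'s and no $\rho$. The offsets range over $\mathbb Z$. The kernel does not depend on $N$ and has finite norm $\sum|K(\mathbf y)|e^{\beta\max_i|y_i|}$. We fix $\beta>0$ so small that $|\theta|e^{\beta|y|}<1$ on the support of $p$.

If $k$ of the factors are $u$ or $m$, the *dimension* of the operator is $w=2j+k$. It is *massive* if $k\ge1$. On layer $l$ its size is $O(r\eta^w)$. Let $\mathcal V$ be the direct sum of the kernel spaces of the finitely many types with $w\le4$.

**One step of the chain.** Evaluate an operator on layer $l+1$ and substitute eq. (10). Absorb the injected variances into $U,A,R$, which changes only their means. The kernel is convolved with $p$ in each variable, and each field becomes $\chi$ times a channel average.

Expand $\mathbb E_l$ of the product in cumulants. A block of $b$ factors contributes only if its sites coincide. It then contributes $N^{1-b}$ times a one-neuron cumulant. Offsets that coincide modulo $n$ but not in $\mathbb Z$ contribute $O(re^{-cN})$ in total.

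Cumulants are polynomials in moments, so Result 1 gives the main term of each. It is a smooth function of $u$ if the block contains only $U$'s. It is $m$ times such a function if the block contains one $A$. It is a combination of $\rho$ and $m^2$, with coefficients smooth in $u$, if the block contains $R$ or two $A$'s.

To bound the errors, assign to $U,A,R$ the sizes $\eta,\eta\sqrt r,r$. Each block is bounded by a constant times the product of its sizes, and its error by $cr^\gamma$ times that product. For singletons this follows from items 1 and 3 of Result 1 and the admissibility of $r$. For $b\ge2$ it follows from items 2 and 3, since $N^{1-b}\le\eta^b$.

Now Taylor expand the main terms in $u$, expand the powers of $\chi$, and discard terms of dimension at least five. This defines a linear map $\mathcal T$ on $\mathcal V$ that does not depend on $N$. It is bounded, because repeating an offset, restricting to a diagonal and summing out an offset do not increase the norm. It commutes with the reflection $\mathbf y\mapsto-\mathbf y$. For every operator $\mathcal O$ of dimension at least one,
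$$
\mathbb E_l\mathcal O^{l+1}=(\mathcal T\mathcal O)^l+O(\eta r^{1+\gamma}+\eta^5r). \tag{15}
$$
For the operator $\rho$, item 4 of Result 1 gives
$$
\mathbb E_l\rho^{l+1}=(\mathcal T\rho)^l-gP(\rho^l)^{1+\gamma}+\varsigma+o(1)r^{1+\gamma}+O(\eta^5r). \tag{16}
$$
Note that $\eta^5=o(N^{-2})$.

**Triangularity.** Order the types lexicographically by $(w,j)$. The leading terms of the singletons are $\theta u$, $\theta m$ and $\rho$. They map a kernel $K$ to $\theta^k(p\otimes\cdots\otimes p)*K$, of the same type. Every other term of a singleton, and every correction to $\chi=1$, raises $w$. A block with $b\ge2$ replaces at most $b$ massive factors by $N^{1-b}$, which has dimension $2b-2\ge b$. So it raises $j$ and does not lower $w$.

Thus $\mathcal T$ is block triangular, and its diagonal blocks on massive types have norm less than one. Let $\Pi$ be the projection on the massive types. Then $1-\Pi\mathcal T\Pi$ is invertible, and we define
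$$
C=(1-\Pi\mathcal T\Pi)^{-1}\Pi\mathcal T\rho .
$$
Every term of $C$ has dimension at least one, so $|C^l|\le c\eta r$. By construction $\mathcal T(\rho+C)-C$ has no massive part. It therefore equals
$$
P\rho+N^{-1}\pi_1*\rho+N^{-2}\pi_2*\rho,
$$
with even kernels $\pi_1,\pi_2$. Together with eqs. (15) and (16), this proves eqs. (12) and (13), where $\mathcal M^l$ is the centered part of $\rho^{l+1}+C^{l+1}$.

A factor $c_1/N$ raises the dimension by two, and a factor $(c_2+a)/N^2$ raises it by four. The only term of dimension zero in $\rho+C$ is $\rho$. Hence
$$
\pi_1=c_1p+\pi_1^0,\qquad\pi_2=(c_2+a)p+\pi_2^0,
$$
where $\pi_1^0$ depends only on $\phi,p$, and $\pi_2^0$ only on $\phi,p,c_1$. Choose $c_1=-\sum\pi_1^0$, and then $c_2=-\sum\pi_2^0$.

**The martingale.** The part of $\mathcal T\rho$ of dimension one is $J'(1)P(u\rho)$. So the part of $C$ of dimension one has a kernel with sum $J'(1)\sum_{i\ge0}\theta^i=\lambda$. Let $K_*$ be its convolution with $p\otimes p$.

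In conditional $L^q$, the centered part of $\bar U(x+y)\bar R(x+y')$ equals $\mathring U(x+y)\rho^l(x+y')$ up to $O(N^{-1/2}r(\eta+r^\gamma))$. Monomials of dimension at least two have norm $O(\eta^2r)=o(N^{-1/2}r)$.

Fix the offsets of a monomial. It involves at most five sites, so its translate to $x$ overlaps at most twenty other translates. The ring therefore splits into at most 21 classes, within each of which the translates are independent. Apply the Marcinkiewicz–Zygmund inequality in each class, and sum over the offsets. This turns each one-site bound into the same bound times $c\|G\|_2$, and proves both claims about $\mathcal M^l$. $\square$

### 7.2 Theoretical Results on the Scaling Limit

We use two standard facts about stochastic heat equations on $\mathbb T$.

**(F1)** A continuous solution of the martingale problem is a mild solution on an extension of the probability space. It is locally Hölder continuous of order $1/5$ at positive times. Pathwise uniqueness holds as long as solutions remain where the coefficients are locally Lipschitz (Walsh, 1986). Pathwise uniqueness implies uniqueness in law (Kurtz, 2007).

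**(F2)** Suppose $\partial_ty=\frac\nu2\partial_x^2y+c'y+F+\sigma y\xi$, where $c'\in\mathbb R$, the initial value is nonnegative, and $F\ge0$ is bounded and predictable. Then $y\ge0$. For $F=0$ see Mueller (1991) and Shiga (1994). The general case follows by adding the source at discrete times and passing to the $L^2$ limit.

**Result 4.** *Fix a layer $L$ and an admissible $r$. Let $\tau\ge L$ be a stopping time before which all layers from $L$ on are regular and have $\max\rho\le r$. Outside a negligible event, for $L\le l\le\tau$,*
$$
\rho^l=P^{l-L}\rho^L+\sum_{k=L}^{l-1}P^{l-1-k}B^k+S^l+O(r\eta\log N), \tag{17}
$$
*where $S^l=\sum_{k=L}^{l-1}\mathbf 1_{k<\tau}P^{l-1-k}\mathcal M^k$. Moreover*
$$
\|S^l(x)-S^{l'}(x')\|_q\le crN^{-1/2}\big(|x-x'|^{1/2}+|l-l'|^{1/4}\big), \tag{18}
$$
*and, for $1\le L\le n^2$,*
$$
\mathbb P\Big(\max_{L\le l\le2L,\ x}|S^l(x)|>\epsilon r\Big)\le c\epsilon^{-8}(L/N^2)^{3/2}. \tag{19}
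$$

*Proof.* Let $p_j$ be the kernel of $P^j$ on the ring. The usual Fourier estimates for a symmetric aperiodic walk give
$$
\|\nabla p_j\|_1\le c(1+j)^{-1/2},\qquad\|\pi*p_j\|_1\le c(1+j)^{-1}, \tag{20}
$$
for each even, exponentially decaying $\pi$ with sum zero. Plancherel's identity gives, for $i\le TN^2$,
$$
\sum_j\|p_j(x+\cdot)-p_j\|_2^2\le c|x|,\qquad\sum_j\|p_{j+i}-p_j\|_2^2+\sum_{j<i}\|p_j\|_2^2\le c\sqrt i. \tag{21}
$$

Iterate eq. (12). By eq. (20), the terms with $\pi_1$ sum to $O(rN^{-1}\log N)$. For $l>L$, the terms with $C$ sum to
$$
P^{l-1-L}C^L-C^l+\sum_{k=L+1}^{l-1}P^{l-1-k}(1-P)C^k=O(r\eta\log N).
$$
This includes $l=\tau$, since by Result 2 that layer is regular and has $\max\rho\le cr$ outside a negligible event. This proves eq. (17).

Burkholder's inequality, Result 3 and eq. (21) give eq. (18). Kolmogorov's criterion then bounds the maximum of $|S|$ over $L$ layers and $\sqrt L$ sites by $cr(L/N^2)^{1/4}$ in $L^8$. A union bound over $O(N/\sqrt L)$ such boxes gives eq. (19). $\square$

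We next treat inputs that start close together. The identification of the limit through its martingale problem follows the approach of Bertini and Giacomin (1997).

**Result 5.** *Let $\delta=N^{-2/\gamma}$. Suppose that layer $0$ is regular for each pair, and that each $\rho^0_{ij}/\delta$ converges uniformly to a continuous function on $\mathbb T$. Then the interpolated fields $\rho_{ij}/\delta$ are tight on $[0,\infty)\times\mathbb T$. Every limit point solves eq. (7), with $h$ replaced by $h_i+h_j$. If all $h_i=0$, the same holds for any $\delta=o(N^{-2/\gamma})$, with $g$ replaced by $0$.*

*Proof.* Fix a large $H$ and put $r=H\delta$. Stop when some pair becomes irregular or has $\max\rho>r$. Before that time $|B^l|\le c_HN^{-2}\delta$. After division by $\delta$, the first two terms of eq. (17) are equicontinuous, by the convergence of the initial data and eq. (20). The third is tight by eq. (18), and the fourth tends to zero. So the stopped fields are tight.

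Let $\psi$ be smooth on $\mathbb T$. Sum eq. (12) over layers, against $G(x)=(N\delta)^{-1}\psi(\Lambda x/n)$. The terms with $C$ telescope to $O(\eta)$. On the grid,
$$
N^2(P-1)\psi\to\tfrac\nu2\psi'',\qquad N\,\pi_1*\psi\to0,\qquad\pi_2*\psi\to a\psi .
$$
With eq. (13), this gives the drift of eq. (7).

The martingale increments are $O(N^{-1})$ in $L^4$. By tightness, $\rho(x+y)-\rho(x)=o(\delta)$ in probability for each fixed $y$, uniformly up to the stopping time. By eq. (14), the increment for the pair $ij$ is therefore
$$
\sum_xG(x)\mathring X_{ij}(x)+o(N^{-1})\quad\text{in }L^2,\qquad X_{ij}=R_{ij}+\lambda\rho_{ij}U_{ij}.
$$

We compute the one-neuron covariance of the $X_{ij}$. Let $d_{ij}=z_i-z_j$. Regularity gives $\operatorname{Cov}(z_1,d_{ij})=m_{ij}/2+O(r)=o(\sqrt r)$. So, up to $o(\sqrt r)$, the $d_{ij}$ equal Gaussian variables $d_{ij}^\perp$ that are independent of $z_1$. Approximating $\phi'$ in Gaussian $L^q$ by bounded continuous functions gives
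$$
X_{ij}=\phi'(z_1)^2(d^\perp_{ij})^2+\lambda\rho_{ij}\Phi(z_1)+o(r)\quad\text{in }L^2 .
$$
Conditioning on $z_1$ and using Wick's formula,
$$
\operatorname{Cov}(X_{ij},X_{i'j'})=\omega\rho_{ij}\rho_{i'j'}+2\kappa\operatorname{Cov}(d_{ij},d_{i'j'})^2+o(r^2)=\Gamma_{ij,i'j'}(\rho)+o(r^2).
$$
Channel averaging divides this by $N$, and different sites are independent. The brackets for test functions $\psi,\tilde\psi$ thus converge to $\iint\psi\tilde\psi\,\Gamma_{ij,i'j'}(D)\,dx\,dt$. The $L^4$ bound lets the martingale identities pass to the limit. By (F1), every joint limit point of the field and the stopping time solves the equation up to that time.

It remains to remove the stopping. By Result 2, outside a negligible event it occurs only when the level $H$ is crossed. Each component of the limit solves an equation of the form (9). By (F2), it is bounded by the solution with $g=0$, whose law does not depend on $H$. The limiting probability of stopping before any fixed time therefore tends to zero as $H\to\infty$. $\square$

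Inputs satisfying (4) start far apart. The next result shows that they reach the scaling window in a way that does not depend on the data.

**Result 6.** *Assume (4) and let $0<\epsilon\le\frac14$. For all small $t_0>0$, the following has probability at least $1-c_\epsilon t_0^{3/2}-o(1)$ as $N\to\infty$. For every pair, all layers with $N^{1/3}\le l\le t_0N^2$ are regular and satisfy*
$$
\max_x\Big|\frac{\rho^l(x)^{-\gamma}}{\gamma gl}-1\Big|\le2\epsilon. \tag{22}
$$

*Proof.* **A bounded number of layers.** At infinite width, $u=m=0$ and $\rho^{l+1}=P\mathcal R(\rho^l)$, where
$$
\mathcal R(\rho)=2\sum_k\hat\phi_k^2\big(1-(1-\rho/2)^k\big).
$$
Here $\hat\phi_k$ are the normalized Hermite coefficients. We have $\sum k\hat\phi_k^2=1$, and $\phi$ is not affine by (A2). So $0<\mathcal R(\rho)<\rho$ on $(0,4)$. Given $\rho_1\in(0,\rho_0]$, this iteration therefore takes values in some interval $[2\rho_-,\rho_1/2]$, with $\rho_->0$, after a fixed number $l_1$ of steps.

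Apply Bernstein's inequality at level $N^{-1/2}\log^{3/4}N$ to these $l_1$ layers. Outside a negligible event, $\Sigma_{ii}^{l_1}-1=o(\eta)$, and $\rho^{l_1}$ is within $o(1)$ of its infinite-width value. So layer $l_1$ is regular, with $\rho_-\le\rho^{l_1}\le\rho_1$.

**Up to layer $L_0=\lfloor N^{1/3}\rfloor$.** Take $\rho_1$ small. Results 1 and 2 give
$$
\rho^{l+1}=P\big[\rho^l\big(1-g^l(\rho^l)^\gamma+O(\eta)\big)\big]+\varsigma,\qquad|g^l(x)/g-1|\le\epsilon/4 .
$$
Let $r_+(l_1)=\rho_1$ and $r_-(l_1)=\rho_-$, and put
$$
r_\pm(l)=\big(r_\pm(l_1)^{-\gamma}+(1\mp\epsilon/2)\gamma g(l-l_1)\big)^{-1/\gamma}.
$$
For $l\le L_0$ we have $r_\pm^\gamma\ge cN^{-1/3}\gg\eta$ and $r_\pm^{1+\gamma}\gg\varsigma$. The maps $\rho\mapsto\rho(1\pm c\eta-(1\mp\epsilon/4)g\rho^\gamma)$ are increasing on $[0,\rho_1]$. Induction gives $r_-(l)\le\rho^l\le r_+(l)$. Hence the left side of eq. (22) is at most $\epsilon$ at $l=L_0$.

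**Dyadic blocks.** Suppose it is at most $\epsilon$ at a regular layer $L=2^kL_0\le t_0N^2$. Put $r=(\gamma gL/2)^{-1/\gamma}$. This is admissible for small $t_0$, and $\max\rho^L\le\frac23r$. Let $w^L=\rho^L$ and
$$
w^{l+1}=P\big(w^l-g(w^l)^{1+\gamma}\big).
$$
This recursion is monotone. Comparison with constant initial data gives, for $L\le l\le2L$,
$$
|(w^l)^{-\gamma}-\gamma gl|\le\epsilon\gamma gL+O(1). \tag{23}
$$

Let $\tau$ be the first layer after $L$ that is irregular or has $\max\rho>r$. Subtract the mild form of $w$ from eq. (17), and use $r^\gamma=c/L$. For $l\le\min(\tau,2L)$,
$$
\|\rho^l-w^l\|_\infty\le\frac cL\sum_{j=L}^{l-1}\|\rho^j-w^j\|_\infty+\max|S|+r\big(ct_0+o(1)\big).
$$
By Gronwall's inequality, the left side is at most $c\max|S|+cr(t_0+o(1))$.

Suppose $\max|S|\le\epsilon'r$, where $\epsilon'$ and $t_0$ are small in terms of $\epsilon$. Then $\rho$ stays below $r$, so $\tau>2L$ by Result 2. By eq. (23), the bound (22) holds throughout the block. At $l=2L$ the relative error in eq. (23) is $\epsilon/2+o(1)$, so the induction hypothesis holds again. By eq. (19), the probabilities of failure sum over the blocks to at most $c_\epsilon t_0^{3/2}+o(1)$. $\square$

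### 7.3 Theoretical Results on the Field Theory

For a unit vector $\mathbf v\in\mathbb R^M$ with $\sum v_i=0$, put
$$
w_{\mathbf v}(D)=-\sum_{i<j}v_iv_jD_{ij}.
$$
If $D_{ij}=|\mathbf x_i-\mathbf x_j|^2$, then $w_{\mathbf v}=|\sum v_i\mathbf x_i|^2$. The interior of $\mathcal K$ is the set where all the $w_{\mathbf v}$ are positive.

The matrix $\Gamma(D)$ is the covariance of the variables $\phi'(Z)^2d_{ij}^2+\lambda D_{ij}\phi(Z)^2$. Here $d_{ij}$ are the differences of a centered Gaussian vector, independent of $Z$, with $\mathbb Ed_{ij}^2=D_{ij}$. This has two consequences. First, the noise in $w_{\mathbf v}$ has variance $\sigma^2w_{\mathbf v}^2$. Second, $\Gamma$ is positive definite in the interior of $\mathcal K$, because the $d_{ij}^2$ are then linearly independent quadratic forms of a nondegenerate Gaussian vector. So $\Gamma^{1/2}$ is smooth there. It need not be Lipschitz at the boundary, which we now show is never reached.

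**Result 7.** *If $h>0$, every continuous $\mathcal K$-valued solution of eq. (7) almost surely lies in the interior of $\mathcal K$ for all $t>0$ and all $x$.*

*Proof.* By (F1), for a white noise $\xi_{\mathbf v}$,
$$
\partial_tw_{\mathbf v}=\tfrac\nu2\partial_x^2w_{\mathbf v}+F_{\mathbf v}(D)+\sigma w_{\mathbf v}\xi_{\mathbf v},\qquad F_{\mathbf v}=aw_{\mathbf v}+g\sum_{i<j}v_iv_jD_{ij}^{1+\gamma}+\frac h2 .
$$
Suppose $w_{\mathbf v}(D)=0$. The Gaussian kernel is positive semidefinite, so for $s>0$,
$$
\sum_{i,j}v_iv_j\big(e^{-sD_{ij}}-1+sD_{ij}\big)=\sum_{i,j}v_iv_je^{-sD_{ij}}\ge0 .
$$
If $\gamma<1$, integrate against $s^{-2-\gamma}ds$. If $\gamma=1$, divide by $s^2$ and let $s\to0$. In both cases $\sum v_iv_jD_{ij}^{1+\gamma}\ge0$, and so $F_{\mathbf v}\ge h/2$. By compactness, for each $H$ there is $c_H$ such that
$$
F_{\mathbf v}(D)\ge h/4-c_Hw_{\mathbf v}(D)
$$
for all $\mathbf v$ and all $D\in\mathcal K$ with entries at most $H$.

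Fix $t_1>0$. Let $\tau$ be the first time from $t_1$ on at which some entry of $D$ is at least $H$. For $0<s\le1$ and $t-s\ge t_1$, let $y$ solve
$$
\partial_ty=\tfrac\nu2\partial_x^2y+h/4-c_Hy+\sigma y\xi_{\mathbf v}
$$
from zero at time $t-s$. By (F2), $w_{\mathbf v}(t,x)\ge y(t,x)$ on $\{t<\tau\}$. The mild form gives $\|y\|_q\le cs$, and then $\|y(t,x)-hs/4\|_q\le cs^{5/4}$. Hence, for every $q$,
$$
\mathbb P\big(w_{\mathbf v}(t,x)\le hs/8,\ t<\tau\big)\le cs^{q/4}.
$$

Take $s=2^{-k}$ and a net of mesh $s^6$ in $(t,x,\mathbf v)$, with $t_1+s\le t\le T$. It has $O(s^{-6M})$ points. Choose $q>24M$. By the Borel–Cantelli lemma, for all large $k$ we have $w_{\mathbf v}>hs/8$ at every point of the net with $t<\tau$. A zero with $t_1<t<\min(\tau,T)$ would force $w_{\mathbf v}=O(s^{6/5})$ at the nearest point of the net, by Hölder continuity. So there is no such zero. Let $H,T\to\infty$ and $t_1\to0$. $\square$

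**Result 8.** *If $h>0$, continuous $\mathcal K$-valued solutions of eqs. (7) and (8) are unique in law.*

*Proof.* By (F1) it suffices to compare two solutions $D,\tilde D$ driven by the same noise. The function $\Gamma^{1/2}$ is homogeneous of degree one. So $Y=(\gamma gt)^{1/\gamma}D$ solves
$$
\partial_tY=\tfrac\nu2\partial_x^2Y+aY+h(\gamma gt)^{1/\gamma}+\frac{Y-Y^{1+\gamma}}{\gamma t}+\Gamma(Y)^{1/2}\xi,
$$
with powers taken entrywise. The point with all entries equal to one is interior to $\mathcal K$. Let $\tau$ be the first time at which $Y$ or $\tilde Y$ leaves its $\epsilon$-neighborhood. By eq. (8), $\tau>0$ almost surely.

The derivative of $(y-y^{1+\gamma})/\gamma$ at $y=1$ is $-1$. So, before $\tau$, the difference $\Delta=Y-\tilde Y$ satisfies
$$
\partial_t(t\Delta)=\tfrac\nu2\partial_x^2(t\Delta)+\big(at+O(\epsilon)\big)\Delta+t\big(\Gamma(Y)^{1/2}-\Gamma(\tilde Y)^{1/2}\big)\xi,
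$$
and $t\Delta\to0$ as $t\downarrow0$. Put
$$
e=\sup_{t\le t_1,\,x}\|\Delta(t,x)\mathbf 1_{t\le\tau}\|_2<\infty .
$$
The mild form and Itô's isometry, divided by $t$, give $e\le c(\epsilon+t_1^{1/4})e$. Hence $e=0$ for small $\epsilon$ and $t_1$, and the solutions agree up to a positive time.

On any compact interval of positive times, both stay in a compact subset of the interior of $\mathcal K$, by Result 7. The coefficients are Lipschitz there, so by (F1) the solutions agree at all times. $\square$

### 7.4 Proof of the Main Result

Take $c_1,c_2$ from Result 3. The quantity $N^{-1}|z_i^l(x)-z_j^l(x)|^2$ is $\rho_{ij}^l(x)$ times an average of $N$ squared standard Gaussians. Outside a negligible event all these averages are $1+O(\eta)$. It therefore suffices to study $N^{2/\gamma}\rho$.

**Tightness.** On the event of Result 6, $N^{2/\gamma}\rho$ is bounded between times $t_0/2$ and $t_0$. Apply eq. (17) from time $t_0/2$. By eqs. (18) and (20), the profile at time $t_0$ is tight in $C(\mathbb T)$ on this event. The event is determined by the chain up to time $t_0$. So the Markov property and Result 5, applied along convergent subsequences of profiles, give tightness on it after time $t_0$. Its limiting probability tends to one as $t_0\to0$. Hence $D^N$ is tight on $(0,\infty)\times\mathbb T$.

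The martingale computation in Result 5 shows that every limit point solves eq. (7) from each positive time. Limit points take values in the closed cone $\mathcal K$. By Result 6 they satisfy
$$
\mathbb P\Big(\sup_{t<t_0,\,x}\Big|\frac{D_{ij}(t,x)^{-\gamma}}{\gamma gt}-1\Big|>2\epsilon\Big)\le c_\epsilon t_0^{3/2}.
$$
Letting $t_0\to0$ and then $\epsilon\to0$ gives eq. (8).

**The case $h>0$.** By Result 8 all limit points have the same law. Hence $D^N$ converges, to a field that we call $D^{(h)}$.

**The case $h=0$.** Send $2M$ signals through the same network. Signal $i$ receives no injected noise. Signal $\hat\imath$ has the same input and receives noise with $h_{\hat\imath}=h'/2>0$. The distances among the hatted signals converge to $D^{(h')}$.

The pair $(i,\hat\imath)$ starts from $u=m=\rho=0$. By Result 5, $D^N_{i\hat\imath}$ converges to the solution of eq. (9) with source $h'/2$ and zero initial value. By (F2), this solution is at most $h'/2$ times the solution with $g=0$ and unit source. So it tends to zero in probability, locally uniformly, as $h'\to0$.

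At every layer and site, the triangle inequality gives
$$
\Big|\sqrt{D^N_{ij}}-\sqrt{D^N_{\hat\imath\hat\jmath}}\Big|\le\sqrt{D^N_{i\hat\imath}}+\sqrt{D^N_{j\hat\jmath}} .
$$
Thus any limit point $D$ of the unhatted field can be coupled with $D^{(h')}$ so that their difference tends to zero in probability as $h'\to0$. It follows that $D^{(h')}$ converges in law to $D$. All limit points therefore have the same law, which is the stated one. $\square$

*Proof of Corollary 1.* Compare the input with its perturbation of size $s$. In the first layer $\rho=s^2$, $|m|=s^2$ and $u=s^2/2$. This layer is regular when $s\le\eta$.

Every pre-activation has a density, so $\phi$ is almost surely differentiable at all of them. For fixed $N$, the field $s^{-2}N^{-1}|z_1^l-z_2^l|^2$ therefore converges almost surely to $\mathcal Z^N$ as $s\to0$. Choose $s_N=o(N^{-1/\gamma})$ so small that, with probability at least $1-1/N$, the two differ by at most $1/N$ on the first $N^3$ layers. Result 5 with $\delta=s_N^2$, together with uniqueness for eq. (1), gives the first claim.

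As $\Lambda\to\infty$, the solution on $\mathbb T$ converges in law at each point to the solution on the line, term by term in its chaos expansion. On the line, $\mathcal Z(t,x)$ has the law of $e^{at}\mathcal Z_0(\sigma^4t/\nu,\sigma^2x/\nu)$. Here $\mathcal Z_0$ solves eq. (1) with $\nu=\sigma=1$, $a=0$ and initial value $1$. By the convergence of the KPZ equation to the KPZ fixed point (Quastel and Sarkar, 2023; Virág, 2020), the variable $2t^{-1/3}(\log\mathcal Z_0(t,0)+t/24)$ converges to the GOE Tracy–Widom law. This gives the second claim. $\square$

## References

V. Ahlers and A. Pikovsky. Critical properties of the synchronization transition in space-time chaos. *Phys. Rev. Lett.*, 88, 2002.

L. Aitchison. Why bigger is not always better: on finite and infinite neural networks. *ICML*, 2020.

T. Alberts, K. Khanin, and J. Quastel. The intermediate disorder regime for directed polymers in dimension 1+1. *Ann. Probab.*, 42, 2014.

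L. Bertini and G. Giacomin. Stochastic Burgers and KPZ equations from particle systems. *Comm. Math. Phys.*, 183, 1997.

A. Caesar. Finite-width shift of the edge of chaos in deep neural networks. arXiv:2611.06582, 2026.

G. Grinstein, M. A. Muñoz, and Y. Tu. Phase structure of systems with multiplicative noise. *Phys. Rev. Lett.*, 76, 1996.

K. T. Grosvenor and R. Jefferson. The edge of chaos: quantum field theory and deep neural networks. *SciPost Phys.*, 12, 2022.

M. Hairer and É. Pardoux. A Wong–Zakai theorem for stochastic PDEs. *J. Math. Soc. Japan*, 67, 2015.

B. Hanin. Random fully connected neural networks as perturbatively solvable hierarchies. arXiv:2204.01058, 2022.

B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Comm. Math. Phys.*, 376, 2020.

S. Hayou, A. Doucet, and J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

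A. Krajenbrink and P. Le Doussal. Integrable matrix probabilistic diffusions and the matrix stochastic heat equation. arXiv:2410.01764, 2024.

T. G. Kurtz. The Yamada–Watanabe–Engelbert theorem for general stochastic equations and inequalities. *Electron. J. Probab.*, 12, 2007.

M. B. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. *TMLR*, 2024.

M. B. Li, M. Nica, and D. M. Roy. The neural covariance SDE: shaped infinite depth-and-width networks at initialization. *NeurIPS*, 2022.

C. Mueller. On the support of solutions to the heat equation with noise. *Stochastics Stochastics Rep.*, 37, 1991.

M. A. Muñoz and R. Pastor-Satorras. Stochastic theory of synchronization transitions in extended systems. *Phys. Rev. Lett.*, 90, 2003.

G. C. Papanicolaou, D. Stroock, and S. R. S. Varadhan. Martingale approach to some limit theorems. *Duke Turbulence Conference*, 1977.

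A. Pikovsky and J. Kurths. Roughening interfaces in the dynamics of perturbations of spatiotemporal chaos. *Phys. Rev. E*, 49, 1994.

B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.

J. Quastel and S. Sarkar. Convergence of exclusion processes and the KPZ equation to the KPZ fixed point. *J. Amer. Math. Soc.*, 36, 2023.

D. A. Roberts, S. Yaida, and B. Hanin. *The Principles of Deep Learning Theory*. Cambridge University Press, 2022.

S. S. Schoenholz, J. Gilmer, S. Ganguli, and J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017a.

S. S. Schoenholz, J. Pennington, and J. Sohl-Dickstein. A correspondence between random neural networks and statistical field theory. arXiv:1710.06570, 2017b.

T. Shiga. Two contrasting properties of solutions for one-dimensional stochastic partial differential equations. *Canad. J. Math.*, 46, 1994.

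K. Tamai, T. Okubo, T. V. T. Duy, N. Natori, and S. Todo. Universal scaling laws of absorbing phase transitions in artificial deep neural networks. arXiv:2307.02284, 2023.

B. Virág. The heat and the landscape I. arXiv:2008.07241, 2020.

J. B. Walsh. An introduction to stochastic partial differential equations. *Lecture Notes in Math.*, 1180, Springer, 1986.

L. Xiao, Y. Bahri, J. Sohl-Dickstein, S. S. Schoenholz, and J. Pennington. Dynamical isometry and a mean field theory of CNNs. *ICML*, 2018.
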